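# Dynamic Necklace Splitting via Noncrossing Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Advani, Asudeh, Dehghankar, and Sintos showed how to keep a two-color necklace of $m$ beads fairly split among $k$ agents, with at most $2(k-1)$ cuts, while beads are relocated. Here $k$ divides both color counts, and an update along a path of $k'$ agents takes $O(k+k'm/k)$ time. We give a short, self-contained proof of this theorem from one invariant: no two agents own beads in the order $A,B,A,B$. The same argument handles batch relocations, insertions, and deletions that preserve divisibility. We also show that their randomized approximation guarantee for two colors follows from a binary search that is exact, deterministic, and faster.

## 1 Introduction

Advani et al. [1] repair a fair splitting of a changing necklace by pooling the beads of a few neighboring agents and dividing them again. A repair can create more cuts than it removes, so the difficulty is to show that cuts never accumulate. In this note, we trace this to a forbidden pattern on four beads.

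### 1.1 Problem Setup

A necklace is a string $S$ of $m\ge 1$ red and blue beads. There are $k$ agents, and $k$ divides the number of beads of each color. Let $q=m/k$, and let $kr$ be the number of red beads. A set of beads is *fair* if it has $q$ beads, of which $r$ are red.

An *allocation* gives each bead an owner, and we identify an agent with the set of beads it owns. The allocation is fair if all these sets are. A *cut* $x\,|\,y$ is a pair of consecutive beads with different owners, and these owners are *adjacent*. Adjacency defines the *neighborhood graph* $G$, which is connected.

An update relocates, inserts, or deletes beads, leaving the necklace nonempty and both color counts divisible by $k$. After each update we want a fair allocation with at most $2(k-1)$ cuts. No smaller number can be guaranteed: if a red block is followed by a blue block, each must be cut $k-1$ times.

Two agents $A$ and $B$ *cross* if some four beads, read from left to right, have owners $A,B,A,B$ or $B,A,B,A$. The four beads need not be consecutive. An allocation is *noncrossing* if no two agents cross.

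### 1.2 Contributions

- We reprove the main result of [1], the cut and time bounds for the algorithms Swap and Path (Theorems 3 and 4 there). The algorithms and the bounds are unchanged, and the proof uses no outside results (Sections 2 and 3).
- We extend the argument to batch relocation, insertion, and deletion, obtaining the bounds of [1, Theorems 14 and 17] apart from a constant cost per bead for reading the update. Here we use a different spanning tree and one standard data structure (Section 4).
- We strengthen the approximation results [1, Theorems 18 and 19] by removing the error, the randomness, and the exponential dependence on $k$ (Section 5).

All our results are for two colors. We do not revisit the other algorithms of [1] or its NP-completeness result.

### 1.3 Data Structures

We work in the RAM model. The necklace is a doubly linked list in which every bead records its owner. Each agent also keeps its own beads in a doubly linked list, in necklace order, with pointers to both ends. We do not store the cuts or $G$.

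Updates refer to beads by pointers. If indices are supplied instead, a balanced tree converts them in $O(\log m)$ time. This is within the bound for Path, since $k+m/k\ge 2\sqrt m$.

### 1.4 Related Work

Goldberg and West [10] and Alon [3] proved that fair splittings with few cuts exist. For two colors, a sliding window suffices; see Epping et al. [9] and Alon and Graur [4]. Shahbazi et al. [12] gave the implementation on which the offline algorithm of [1] is based. Advani and Asudeh [2] have since studied a planar variant.

The closest proof to ours is that of [1]. Its invariant is that the allocation could have come from some execution of the offline algorithm. For each update, it reorders the turns of that execution and charges cuts to turns, with special cases for swaps in which a charge passes from one agent to another. It also observes that no third agent encloses just one of two adjacent agents, and this is the idea behind our Lemma 4. Our invariant concerns only the current owners, so there is no execution to reorder and no charge to carry between updates.

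Noncrossing partitions go back to Kreweras [11], and the count in Lemma 3 is the classical bound for Davenport–Schinzel sequences of order two [6]. The stack in Section 2 is a folklore device, which we recall from the task "Take-out" of the 20th Polish Olympiad in Informatics. Deligkas et al. [7] use binary search for consensus halving with two valuations, much as we do in Section 5.

## 2 Offline Algorithm

The input is a sequence of $tq$ beads, $tr$ of them red, to be divided among $t$ agents. A *window* consists of $q$ consecutive beads of a sequence. The offline algorithm of [1] repeatedly removes the leftmost fair window and gives it to a new agent.

We implement it with a stack. Push the beads from left to right, and whenever the top $q$ beads are fair, pop them and give them to a new agent.

**Lemma 1.** *The offline algorithm produces a fair, noncrossing allocation in $O(tq)$ time.*

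*Proof.* Only fair sets are popped, so the final stack has $sq$ beads, $sr$ of them red, for some integer $s\ge0$. Suppose $s>0$, and divide the stack into $s$ disjoint windows. One has at most $r$ red beads and one has at least $r$. Sliding a window by one position changes its red count by at most one, so some window of the stack is fair. But that window would have been popped when its last bead was pushed. Hence $s=0$, and the allocation is fair.

If $A$ is popped before $B$, then no bead of $B$ lies between two beads of $A$, since it would have separated them on the stack. Thus $A$ and $B$ do not cross.

Finally, keep the stack in an array, and let each entry record the number of red beads at or below it. Each fairness test then takes constant time. ∎

**Example 2.** For the necklace RRBRBRBB and $k=4$, the first bead stays on the stack until the last one arrives. Numbering agents in the order they are served, the owners are $4\,1\,1\,2\,2\,3\,3\,4$.

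## 3 Relocation with Two Colors

### 3.1 Noncrossing Allocations

**Lemma 3.** *At every cut $x\,|\,y$ of a noncrossing allocation, $x$ is its owner's last bead or $y$ is its owner's first bead. Consequently, there are at most $2(k-1)$ cuts.*

*Proof.* Let $x\in A$ and $y\in B$. If $B$ has a bead before $y$ and $A$ has a bead after $x$, we see the pattern $B,A,B,A$. This proves the first claim. There are $k$ first beads, one of which begins the necklace, and $k$ last beads, one of which ends it. This leaves at most $2(k-1)$ places for a cut. ∎

**Lemma 4.** *Merging two adjacent agents into one keeps an allocation noncrossing. Given a cut between them, their ordered lists can be merged in constant time.*

*Proof.* Let $x\,|\,y$ be the cut, with $x\in A$ and $y\in B$, and let $C$ be any third agent. Close the necklace into a circle, so that the beads of $C$ divide the others into arcs. An agent crosses $C$ exactly when it meets two different arcs. The arc containing $x$ also contains $y$, so it contains all of $A$ and all of $B$. Hence $A\cup B$ does not cross $C$.

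If $y$ is the first bead of $B$, then every bead of $A$ after $x$ comes after all of $B$, or the two would cross. We therefore splice the list of $B$ in directly after $x$. Otherwise, $x$ is the last bead of $A$ by Lemma 3, and symmetrically we splice the list of $A$ in directly before $y$. ∎

### 3.2 The Path and Swap Algorithms

Suppose the bead $u=S[j_1]$ is to be moved to index $j_2\ne j_1$, which places it directly beside $v=S[j_2]$. The algorithm Path finds a shortest path in $G$ from the owner of $u$ to the owner of $v$. Let $k'$ be the number of agents on it. The algorithm moves $u$ and then runs the offline algorithm on the beads of these $k'$ agents.

The algorithm Swap handles $|j_1-j_2|=1$. If $u$ and $v$ have the same color or the same owner, it exchanges them and leaves the owner of every position unchanged. Otherwise, it acts as Path with $k'=2$, and no search is needed.

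**Theorem 5.** *Start from the offline allocation of a two-color necklace, or from any fair, noncrossing allocation. After any sequence of Path and Swap updates, the allocation is fair and has at most $2(k-1)$ cuts. In the worst case, Path takes $O(k+k'm/k)$ time and Swap takes $O(m/k)$ time.*

*Proof.* By Lemmas 1 and 3, the first claim follows if each update keeps the allocation fair and noncrossing. This is clear for a swap that leaves the owners unchanged. View any other update as three steps.

1. **Merge** the agents along the path into one agent $U$. By Lemma 4, no crossing appears.
2. **Move** $u$ beside $v$. Both belong to $U$, so in any crossing we could use $v$ in place of $u$, and that crossing would have existed before the move.
3. **Split** $U$ with the offline algorithm. It has $k'q$ beads, $k'r$ of them red. By Lemma 1, the parts are fair and do not cross each other. They cross no other agent, because $U$ does not.

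For the running time, Lemma 3 lets us find all cuts by inspecting the two ends of each agent's list. Building $G$ and running breadth-first search therefore takes $O(k)$ time, and Swap skips this. The three steps take $O(k')$, $O(1)$, and $O(k'q)$ time. The last includes writing the new owners and lists. ∎

## 4 Batch Relocation, Insertion, and Deletion

Consider a batch of $m'$ single-bead updates of either color, and let $m$, $q$, and $r$ refer to the resulting necklace. The only new task is to choose which agents to merge.

Treat a relocation as an insertion and a deletion. Give each inserted bead to the owner of a neighboring bead, and for now only mark the deleted beads. As in step 2 above, no crossing appears. Define an agent's *excess* to be the vector counting its unmarked red and blue beads, minus $(r,q-r)$. The excesses sum to zero. Let $k''$ be the number of agents with nonzero excess.

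The *parent* of an agent is the owner of the bead just before its first bead. This defines a spanning tree $F$ of $G$, rooted at the agent who begins the necklace. An edge of $F$ is *loaded* if the subtree below it has nonzero total excess. Let $k'$ be the number of agents incident to loaded edges. Our algorithm merges along all loaded edges, removes the marked beads, and splits each merged agent with the offline algorithm.

To find the loaded edges, we use the order-maintenance structure of Dietz and Sleator [8]. It supports insertion into a list, deletion, and comparison of the positions of two elements in constant worst-case time.

**Theorem 6.** *Suppose the allocation is fair and noncrossing, and the batch leaves a nonempty necklace with both color counts divisible by $k$. The algorithm produces a fair, noncrossing allocation, hence one with at most $2(k-1)$ cuts, in $O(m'+k''\log k''+k'm/k)$ time.*

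*Proof.* Remove the unloaded edges from $F$. Each component is a subtree of zero excess with some disjoint subtrees of zero excess removed. A component of $t$ agents therefore holds $tq$ unmarked beads, $tr$ of them red. Deleting beads creates no crossing, so correctness follows as in Theorem 5.

The excesses can be computed in $O(m')$ time. Indeed, either $q$ and $r$ are unchanged and only agents touched by the batch matter, or a color count has changed by at least $k$ and so $m'\ge k$. Merging, deleting, and splitting take $O(m'+k'q)$ time.

It remains to find the loaded edges. Order the agents by their first beads, so that parents precede children. Repeatedly take the last agent with nonzero excess and transfer its excess to its parent. Each transfer carries the total of a subtree, so the edges used are exactly the loaded ones.

We keep the candidates in two places: the original $k''$ agents in a sorted list, and the recipients of transfers on a stack. In each step we remove all copies of the last candidate $A$, and we push its parent if its excess is nonzero.

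The stack stays sorted. To see this, let $B$ be an agent remaining on it. Then $B$ precedes $A$ and has a child that follows $A$, so the first bead of $A$ lies between two beads of $B$. The bead just before it therefore belongs to $B$ or lies between two beads of $B$. As there are no crossings, the parent of $A$ cannot precede $B$.

The last candidate is thus always at the end of the list or on top of the stack. There are at most $k'$ pushes, so the search takes $O(k''\log k''+k')$ time. ∎

For relocations, $k''\le\min(k,2m')$, so for $k\ge2$ the cost per bead is $O\bigl(\log k+\frac{k'm}{km'}\bigr)$. Inserting or deleting $\alpha k$ beads costs $O\bigl(1+\frac{\log k}{\alpha}+\frac{k'm}{\alpha k^2}\bigr)$ per bead.

**Remark 7.** In [1], $k'$ is defined by routing the excess in a different subgraph $T$. It is obtained from $G$ by deleting the edges between agents at the same nesting depth, except at the outermost depth. This subgraph is disconnected whenever three agents lie side by side between successive beads of another, as in Example 2. If that does not happen, every edge of $T$ corresponds to a path of at most two edges in $F$. So whenever $T$ is a spanning tree, our $k'$ is at most twice theirs.

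## 5 Exact Splitting by Binary Search

The sampling algorithm of [1] recomputes the cuts on request in $O(k^3 4^k\varepsilon^{-2}\log^2 m)$ time. For $\varepsilon\in(0,1)$, its shares are within a factor $1\pm\varepsilon$ of fair with probability at least $1-1/m$. Sampling can be avoided, because the fair window in the proof of Lemma 1 can be located by bisection.

For this section, we store $S$ only in a balanced search tree whose nodes record the size and red count of their subtrees. Such a tree is built in $O(m)$ time. It supports insertion, deletion, and counting the red beads of a prefix in $O(\log m)$ time [5, Chapter 14].

**Theorem 8.** *A two-color necklace can be maintained deterministically with $O(m)$ preprocessing time and $O(\log m)$ time per single-bead update. Whenever $k$ divides both color counts, an exactly fair allocation with at most $2(k-1)$ cuts can be reported, as intervals with owners, in $O(k^2\log m+k\log^2m)$ time.*

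*Proof.* In each of $k$ rounds, we give a new agent a fair window of the sequence of unallocated beads. Each round adds at most two cuts, and the last adds none.

The unallocated beads form at most $k$ intervals of $S$, since a round increases their number by at most one. At the start of a round, tabulate the cumulative lengths and red counts of these intervals in $O(k\log m)$ time. Let $f(j)$ be the red count of the window starting at the $j$th unallocated bead. The table and the tree give any value of $f$ in $O(\log m)$ time.

Divide the unallocated sequence into at most $k$ disjoint windows and evaluate $f$ on each. The values average to $r$, so we find either a fair window or positions $a,b$ with $f(a)<r<f(b)$. Consecutive values of $f$ differ by at most one, so such positions are never consecutive. Test their midpoint, rounded down. Stop if its window is fair, and otherwise let it replace $a$ or $b$ so that $f(a)<r<f(b)$ still holds. This finds a fair window within $O(\log m)$ tests.

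Reporting the window's pieces and updating the intervals takes $O(k)$ time. A round thus costs $O(k\log m+\log^2m)$. ∎

This implies the static and dynamic guarantees of [1, Theorems 18 and 19] for every $\varepsilon\in(0,1)$.
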